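\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\W}{\boldsymbol{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}

\title{Policy Targeting with Cross-Price Effects:\\ Sharp Conditions for Supermodular Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies who should receive a discount coupon when the coupon moves the prices of both the subsidized good and the other good. \citet{Park2026} proves that welfare is supermodular in the assignment, and hence exactly maximizable in polynomial time, provided that demand for the other good does not respond to the subsidized price. That proviso forces every group's demand for the subsidized good to be unit elastic. We remove it. For heterogeneous CES consumers we obtain explicit conditions for supermodularity that are necessary and sufficient over a range of market conditions, and tight within a factor of four outside that range. Under bounds on the size of the subsidized market and on who buys in it, welfare is supermodular whenever all elasticities of substitution lie in $[\sqrt3-1,1]$, and neither endpoint can be improved. For general preferences we give curvature conditions that contain Park's theorem and show that two of its assumptions are redundant. Wherever our necessary conditions for CES economies fail, exact targeting with group-specific costs is NP-hard.
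\end{abstract}

\section{Introduction}\label{s1}

A coupon helps the household that receives it, and it hurts other buyers by bidding up the price. It also changes how much the recipient has left for everything else. A discount on a staple with inelastic demand frees income that flows into other markets, whereas a discount on a good with elastic demand draws spending away from them. A planner choosing recipients must therefore follow several prices at once, over exponentially many assignments. When does this problem have enough structure to be solved exactly?

Work on statistical treatment choice began with outcomes that depend only on a unit's own treatment (\citealp{Manski2004}; \citealp{KT2018}), and has since been extended to networks \citep{Viviano2025} and markets. \citet{MKW2025} study targeting rules that leave equilibrium prices unchanged. \citet{Munro2025} derives a necessary condition for optimal targeting in a continuum market with endogenous cutoffs. The closest paper to ours is \citet{Park2026}, whose two-good model we adopt. Park's Theorem 1 shows that utilitarian welfare is supermodular in the assignment under Cobb-Douglas utilities and constant-elasticity supply. Park's Theorem 2 reaches the same conclusion for general utilities under five hypotheses: convex indirect utility, dominant own-price effects, price risk aversion of at most one, a submodular equilibrium price, and a zero effect of the subsidized price on demand for the other good.

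The last two hypotheses limit the reach of that result. Submodularity of the equilibrium price is a second-order property of an endogenous object. The zero cross-price effect is more restrictive still. By the budget constraint it makes spending on the subsidized good independent of its price, so each group's own-price elasticity must be exactly $-1$. This excludes every CES utility except Cobb-Douglas, as well as Stone-Geary utility with a positive subsistence level of the subsidized good. In both of Park's theorems only one price ever moves.

We make three contributions. First, we locate the boundary of supermodularity for CES economies in which both prices move. The boundary depends on the supply elasticities, the relative size of the subsidized market, and a distributional ratio. It does not depend on the number of groups. Our conditions are necessary and sufficient when an index $\Gamma$ of feedback through the second market is at most one. For larger $\Gamma$, the necessary and sufficient thresholds differ by a factor of at most four. The analysis covers elasticities of substitution of at least $1/2$, and it yields the sharp interval $[\sqrt3-1,1]$ of elasticities that work however inelastic supply may be.

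Second, we prove supermodularity for general, possibly nonhomothetic, preferences with cross-price effects. The hypotheses involve only derivatives of individual demand, indirect utility and supply at equilibrium prices. With a zero cross-price effect they reduce to two bounds on price risk aversion, neither of which can be relaxed. This recovers Park's Theorem 2 with two of its assumptions deleted and a third weakened.

Third, we show that the CES boundary is also a computational one. Whenever one of our necessary conditions fails, the planner's problem with group-specific net costs is NP-hard. In particular it is NP-hard for every elasticity of substitution above one, however close to Cobb-Douglas.

Several ingredients come from earlier work. Extending welfare to the cube and signing its cross-partials is the approach of \citet{Park2026}, and rests on \citet{Topkis1978}. We eliminate second derivatives of prices with shadow prices of the kind that \citet{Munro2025} uses at first order. Munro also gives an auction example in which welfare is strictly concave in the treated share, which is the feature that our hardness proof exploits. Our distributional ratio adapts the distributional characteristic of \citet{Feldstein1972}. More broadly, redistribution through price effects is studied by \citet{CJZ1994}, and hardness results for subsidy design in other games appear in \citet{BPS2024}.

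Section~\ref{s2} sets out the model and states the results. Section~\ref{s3} evaluates the conditions numerically, and Section~\ref{s4} concludes. All proofs are in the Appendix.

\section{Model}\label{s2}

There are $G$ groups and two goods, $\alpha$ and $\beta$. Group $g$ has income $M_g>0$, utility $U^{(g)}$ and welfare weight $\lambda_g>0$. An assignment is a vector $\W\in\{0,1\}^G$. With a discount rate $\tau_\alpha\in(0,1)$, group $g$ pays $p_\beta$ for good $\beta$ and $\tilde p_{\alpha,g}=c_gp_\alpha$ for good $\alpha$, where $c_g=1-\tau_\alpha W_g$. Supplies $S_\alpha(p_\alpha)$ and $S_\beta(p_\beta)$ are positive and twice continuously differentiable, with positive slopes.

We work in logarithms:
\[
x=\log p_\alpha,\qquad y=\log p_\beta,\qquad T_g=-\log c_g,\qquad t=-\log(1-\tau_\alpha).
\]
Let $v_g$ be the indirect utility of group $g$, and let $\omega_g\in(0,1)$ be the share of its income spent on $\alpha$. Both are twice continuously differentiable functions of the two log prices that the group faces, and $\partial_1v_g<0$. Write $R_\alpha(x)=e^xS_\alpha(e^x)$ and $R_\beta(y)=e^yS_\beta(e^y)$ for sellers' revenues. Budgets are exhausted, so markets clear when
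\begin{equation}\label{clear}
R_\alpha(x)=\sum_gM_ge^{T_g}\omega_g(x-T_g,y),\qquad
R_\beta(y)=\sum_gM_g\bigl(1-\omega_g(x-T_g,y)\bigr).
\end{equation}
Welfare at the resulting prices is
\[
V(\W)=\sum_g\lambda_gv_g(x-T_g,y).
\]
As in \citet{Park2026}, we extend these definitions to $\W\in[0,1]^G$ and take the equilibrium to be regular. That is, it varies continuously with $\W$, and the Jacobian of \eqref{clear} in prices is nonsingular. For the CES economies below, we prove that the equilibrium exists and is unique and regular.

Welfare is supermodular if $V(\W\vee\W')+V(\W\wedge\W')\ge V(\W)+V(\W')$ for all binary $\W$ and $\W'$. Put $V_r=\partial V/\partial T_r$ and $V_{rs}=\partial^2V/\partial T_r\partial T_s$. Since $T_g$ is increasing in $W_g$, it suffices that $V_{rs}\ge0$ on the cube for all $r\ne s$ \citep{Topkis1978}.

\subsection{CES Utilities}

Our benchmark keeps Park's supply side and lets each group have its own elasticity of substitution.

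\begin{assumption}\label{as1}
Group $g$ has utility
\[
U^{(g)}=\frac{\sigma_g}{\sigma_g-1}\log\Bigl(\gamma_g^{1/\sigma_g}Q_\alpha^{1-1/\sigma_g}+(1-\gamma_g)^{1/\sigma_g}Q_\beta^{1-1/\sigma_g}\Bigr),
\]
where $0<\gamma_g<1$ and $\sigma_g\ge1/2$. At $\sigma_g=1$ this is read as $\gamma_g\log Q_\alpha+(1-\gamma_g)\log Q_\beta$. Supplies are $S_\alpha=\delta_\alpha p_\alpha^{\kappa_\alpha}$ and $S_\beta=\delta_\beta p_\beta^{\kappa_\beta}$, with all four parameters positive.
\end{assumption}

Two statistics govern the feedback between the markets. They are the relative size of the subsidized market and the welfare-weighted mean budget share,
\[
L=\frac{R_\alpha}{R_\beta},\qquad \Omega=\frac{\sum_g\lambda_g\omega_g}{\sum_g\lambda_g}.
\]

\begin{assumption}\label{as2}
The constants $L^*>0$ and $K\ge1$ satisfy $L\le L^*$ and $L(1-\Omega)/\Omega\le K$ at every $\W\in[0,1]^G$.
\end{assumption}

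By compactness, every economy satisfies Assumption~\ref{as2} for some $L^*$ and $K$. At $\W=0$, the ratio $L(1-\Omega)/\Omega$ is Feldstein's distributional characteristic of $\beta$ divided by that of $\alpha$. It is below one when $\alpha$ is bought disproportionately by groups whose income the planner values highly. Define
\[
\theta=\frac{1+\kappa_\alpha}{1+\kappa_\beta},\qquad \Gamma=\theta K.
\]
The index $\Gamma$ bounds the welfare cost of price pressure in market $\beta$ relative to market $\alpha$.

\begin{thm}\label{th1}
Fix $\kappa_\alpha,\kappa_\beta,L^*>0$, $K\ge1$ and $\sigma\ge1/2$. Consider all economies, with any number of groups, that satisfy Assumptions \ref{as1} and \ref{as2} and have $\tau_\alpha\le1/2$.

(i) Suppose that $\sigma\le1$ and
\begin{align}
\theta L^*(1-\sigma)&\le\sigma,\label{size}\\
1+\kappa_\alpha&\ge3(1-\sigma)\max\{1,\Gamma\}+\frac{2\Gamma(1-\sigma)^2}{\sigma}.\label{suff}
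\end{align}
Then $V$ is supermodular in every such economy with $\sigma_g\in[\sigma,1]$ for all $g$.

(ii) Conversely, suppose that $V$ is supermodular in every such economy with $\sigma_g=\sigma$ for all $g$. Then $\sigma\le1$, condition \eqref{size} holds, and
\begin{equation}\label{nec}
1+\kappa_\alpha\ge\max\Bigl\{3(1-\sigma)+\frac{2\Gamma(1-\sigma)^2}{\sigma},\ \Gamma(1-\sigma)\Bigr\}.
\end{equation}
In particular, when $\Gamma\le1$ the conditions in (i) are necessary and sufficient.
\end{thm}

For $\Gamma>1$, the right side of \eqref{suff} is at most four times that of \eqref{nec}. Necessity refers to the class of economies as a whole. A particular economy may be supermodular even though the conditions fail.

Each condition has its own role. When $\sigma_g\le1$, a higher relative price of $\alpha$ raises its budget share and makes a coupon worth more to its recipient. Condition \eqref{size} ensures that each coupon does raise that relative price, even though it also releases spending into market $\beta$. Condition \eqref{suff} concerns third parties. It ensures that the harm done to them by two coupons is at most the sum of the separate harms.

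\begin{rem}\label{re1}
The bound $\tau_\alpha\le1/2$ enters the proof of part (i) only through the inequality
\begin{equation}\label{large}
1+\kappa_\alpha\ge(1-\sigma)(1+m_0)\max\{1,\theta\},\qquad m_0=\min\{L^*,(1-\tau_\alpha)^{-1}\},
\end{equation}
which follows from \eqref{suff} whenever $m_0\le2$. We prove part (i) for every $\tau_\alpha\in(0,1)$ that satisfies \eqref{large}.
\end{rem}

\begin{cor}\label{co1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold with $\tau_\alpha\le1/2$, $K\le1+\kappa_\beta$ and $\theta L^*\le1+\sqrt3$. If $\sqrt3-1\le\sigma_g\le1$ for all $g$, then $V$ is supermodular. For each $\sigma\ge1/2$ outside this interval, supermodularity fails in some economy that meets these hypotheses and has $\sigma_g=\sigma$ for all $g$.
\end{cor}

\subsection{Illustrative Examples with CES Utilities}

\begin{example}\label{ex1}
At $\sigma=1$, conditions \eqref{size}, \eqref{suff} and \eqref{large} hold for all $L^*$, $K$ and $\tau_\alpha$.
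\end{example}

This is Theorem 1 of \citet{Park2026}. By part (ii), no other $\sigma\ge1/2$ admits such an unconditional statement. For $\sigma<1$, condition \eqref{size} fails when $L^*$ is large and \eqref{nec} fails when $K$ is large. Neither bound in Assumption~\ref{as2} can therefore be dropped.

\begin{example}\label{ex2}
If $\Omega\ge\sum_gM_g\omega_g/\sum_gM_g$ at every $\W$, then one may take $K=1/(1-\tau_\alpha)$.
\end{example}

The hypothesis always holds when weights are proportional to incomes. With equal weights, it holds when budget shares are negatively correlated with income, as Engel's law suggests for food. For a ten percent coupon, the requirement $K\le1+\kappa_\beta$ of Corollary~\ref{co1} then reads $\kappa_\beta\ge1/9$.

\begin{example}\label{ex3}
If $\Gamma\le1$, $\theta L^*\le1$ and $\kappa_\alpha\ge3/2$, then Theorem~\ref{th1}(i) applies with $\sigma=1/2$.
\end{example}

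More elastic supply thus widens the admissible interval downward. It never widens the interval upward, since supermodularity can fail for every $\sigma>1$ at all supply elasticities.

\subsection{Supermodularity}

We now allow general preferences and supplies. All quantities are evaluated at the equilibrium for a given $\W\in[0,1]^G$. Let
\[
\pi_g=\frac{M_ge^{T_g}\omega_g}{R_\alpha},\qquad b_g=\frac{\partial_1\omega_g}{\omega_g},\qquad \ell_g=\frac{\partial_2\omega_g}{\omega_g}.
\]
Here $\pi_g$ is the group's share of the purchases of $\alpha$. Its demand for $\alpha$ has own-price elasticity $b_g-1$ and cross-price elasticity $\ell_g$. The budget constraint gives
\[
\frac{\partial Q^{(g)}_\beta}{\partial\tilde p_{\alpha,g}}=-\frac{b_gQ^{(g)}_\alpha}{p_\beta},
\]
so Park's zero cross-price condition is $b_g\equiv0$. Write $\bar b=\sum_g\pi_gb_g$ and $\hat b=\sum_g\pi_gc_gb_g$, and define $\bar\ell$ and $\hat\ell$ in the same way. On the supply side, put
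\[
A=\frac{R_\alpha'}{R_\alpha},\qquad B=\frac{R_\beta'}{R_\alpha},\qquad A_2=\frac{R_\alpha''}{R_\alpha},\qquad B_2=\frac{R_\beta''}{R_\alpha}.
\]
The normalized Jacobian $J$ of \eqref{clear} and the shadow prices $(\mu,\nu)$ of the two markets are given by
\[
J=\begin{pmatrix}A-\bar b&-\bar\ell\\ \hat b&B+\hat\ell\end{pmatrix},\qquad
(\mu,\nu)J=(N_\alpha,N_\beta)\equiv-\sum_g\lambda_g(\partial_1v_g,\partial_2v_g).
\]
Let $d_r=(x_r,y_r)^\top$ be the derivative of $(x,y)^\top$ with respect to $T_r$. With $\ii=(1,0)^\top$, the log prices faced by group $g$ have derivative $d_r^g=d_r-1\{g=r\}\ii$. We write $v_g''[\cdot,\cdot]$ and $\omega_g''[\cdot,\cdot]$ for the Hessians viewed as bilinear forms.

\begin{lem}\label{le1}
We have $d_r=\pi_rJ^{-1}(1-b_r,\ c_rb_r)^\top$, and for $r\neq s$,
\begin{align*}
V_{rs}={}&\mu A_2x_rx_s+\nu B_2y_ry_s-\mu\Bigl(\pi_r\frac{\nabla\omega_r\cdot d_s}{\omega_r}+\pi_s\frac{\nabla\omega_s\cdot d_r}{\omega_s}\Bigr)\\
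&+\sum_g\Bigl(\lambda_gv_g''[d_r^g,d_s^g]-\pi_g(\mu-\nu c_g)\frac{\omega_g''[d_r^g,d_s^g]}{\omega_g}\Bigr).
\end{align*}
\end{lem}

Unlike Lemma 1 of \citet{Park2026}, this decomposition contains no second derivative of an equilibrium price. The next three assumptions are imposed at every $\W\in[0,1]^G$.

\begin{assumption}\label{as3}
For all $g$, $b_g<1$ and $x_g>0$. Moreover, $\mu>0$.
\end{assumption}

In words, demand for $\alpha$ slopes down, a coupon raises $p_\alpha$, and extra supply of $\alpha$ is socially valuable. All three conditions are explicit in first-order quantities. Define
\[
\rho=\frac{\nu}{\mu},\qquad Y=\frac{N_\alpha}{\mu}=A-\bar b+\rho\hat b,\qquad \chi=\max_g\Bigl|\frac{y_g}{x_g}\Bigr|,\qquad \mathcal D=\{(1,u)^\top:|u|\le\chi\}.
\]
The set $\mathcal D$ contains every direction in which a coupon moves log prices.

\begin{assumption}\label{as4}
For all $g$, $\partial_{11}v_g+\chi|\partial_{12}v_g|\le0$.
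\end{assumption}

This says that coupons issued to others do not lower the direct marginal value of one's own coupon. The remaining terms of Lemma~\ref{le1} are controlled by three measures of curvature. With $d$ and $d'$ ranging over $\mathcal D$, let
\begin{gather*}
a=\max_{g,d,d'}\frac{v_g''[d,d']}{\partial_1v_g},\qquad
H=\max_{d,d'}\sum_g\pi_g(1-\rho c_g)\frac{\omega_g''[d,d']}{\omega_g},\\
m=\max_{g,d}\frac{\nabla\omega_g\cdot d-(1-\rho c_g)\,\omega_g''[\ii,d]}{\omega_g(1-b_g)}.
\end{gather*}

\begin{assumption}\label{as5}
$A_2\ge aY+H+2m(A-\bar b)+2|m\bar\ell|\chi+|\rho B_2|\chi^2$.
\end{assumption}

We also allow $p_\beta$ to be \emph{fixed}, as it is when the supply of $\beta$ is perfectly elastic. In that case the second equation of \eqref{clear} is dropped, $J$ is the scalar $A-\bar b$, and all formulas hold with $y_g=\nu=\chi=0$. To \emph{subdivide} a group is to split its income among several new groups that have the same functions $v_g$ and $\omega_g$.

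\begin{thm}\label{th2}
(i) If Assumptions \ref{as3}, \ref{as4} and \ref{as5} hold, then $V$ is supermodular.

(ii) Suppose that $p_\beta$ is fixed and that $b_g<1$ for all $g$. If Assumption \ref{as4} or \ref{as5} fails at $\W=0$, then $V$ is not supermodular for some subdivision of the groups, some positive weights and all sufficiently small $\tau_\alpha$.
\end{thm}

To compare this with Park's theorem, let $\mathcal R_g=1-\partial_{11}v_g/\partial_1v_g$. This is the Arrow-Pratt coefficient of indirect utility with respect to the level of $\tilde p_{\alpha,g}$.

\begin{cor}\label{co2}
Suppose that $b_g\equiv0$ for all $g$. Then Assumption~\ref{as3} holds, and Assumptions \ref{as4} and \ref{as5} are together equivalent to
\[
-\frac{p_\alpha(2S_\alpha'+p_\alpha S_\alpha'')}{S_\alpha+p_\alpha S_\alpha'}\le\mathcal R_g\le1\qquad\text{for all }g.
\]
\end{cor}

With convex supply the lower bound is negative. Park's Assumptions 2 and 4 give $0\le\mathcal R_g\le1$. Park's Theorem 2 therefore follows without its Assumption 3 (own-price dominance) and without its Assumption 5 (a submodular price). Since $p_\beta$ does not move in this case, Theorem~\ref{th2}(ii) shows that neither bound can be relaxed. The next example applies Theorem~\ref{th2} to nonhomothetic preferences with both prices moving.

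\begin{example}\label{ex4}
Let $U^{(g)}=\gamma_g\log(Q_\alpha-\underline Q_g)+(1-\gamma_g)\log Q_\beta$ with $\underline Q_g\ge0$, and let supplies be as in Assumption~\ref{as1}. Put $n_g=\tilde p_{\alpha,g}\underline Q_g/M_g<1$. Suppose that at every $\W\in[0,1]^G$ we have $L\le1/2$, $\theta LN_\beta\le N_\alpha$, and $\underline Q_g/Q_\alpha^{(g)}\le(1-n_g)/4$ for all $g$. Then $V$ is supermodular.
\end{example}

Finally, we turn to computation. Let $\xi_g$ be the cost of treating group $g$, net of any non-market benefit, so that it may have either sign. The planner solves
\begin{equation}\label{plan}
\max_{\W\in\{0,1\}^G}\ V(\W)-\sum_g\xi_gW_g .
\end{equation}
A supermodular function on $\{0,1\}^G$ can be maximized exactly with a number of function evaluations and arithmetic operations that is polynomial in $G$ (\citealp{Schrijver2000}; \citealp{IFF2001}). This applies to \eqref{plan} under Theorem~\ref{th1}(i) or Theorem~\ref{th2}(i). One might hope that some other method works beyond the boundary in Theorem~\ref{th1}. The next result rules this out unless $\mathrm P=\mathrm{NP}$.

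\begin{thm}\label{th3}
Fix $\kappa_\alpha,\kappa_\beta,L^*,K$ and $\sigma$ as in Theorem~\ref{th1}, and suppose that one of the three necessary conditions in part (ii) fails. Then \eqref{plan} is NP-hard, under polynomial-time Turing reductions, on the economies of Theorem~\ref{th1} that have rational data and $\sigma_g=\sigma$ for all $g$. If $\sigma>1$ or \eqref{size} fails, this remains true when all costs are positive.
\end{thm}

When $\Gamma\le1$, the same inequalities therefore separate the tractable classes from the NP-hard ones. The reduction is from Subset Sum, so the theorem concerns exact optimization and does not preclude good approximations.

\section{Numerical Illustration}\label{s3}

\citet{Park2026} calibrates a Cobb-Douglas model of a ten percent coupon for eggs in the Philippines. The baseline supply elasticity is $\kappa_\alpha=1.11$, and the alternatives are $0.1$ and $7$. We use no household data here. We ask only how far preferences may depart from Cobb-Douglas at these three elasticities.

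Suppose that $\theta L^*\le1$, which is a mild requirement for a single food item. Then \eqref{size} holds for every $\sigma\in[1/2,1]$. Table~\ref{tab1} reports the smallest $\sigma$ in this range that satisfies \eqref{suff}, rounded up.

\begin{table}[htbp]
\caption{Lowest Elasticity of Substitution Covered by Theorem~\ref{th1}}\label{tab1}
\centering
\begin{tabular}{lccc}
\hline
 & $\Gamma=1/2$ & $\Gamma=1$ & $\Gamma=2$\\
\hline
$\kappa_\alpha=0.1$ & 0.683 & 0.712 & 0.838\\
$\kappa_\alpha=1.11$ & 0.500 & 0.547 & 0.721\\
$\kappa_\alpha=7$ & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\end{table}

At the baseline elasticity with $\Gamma=1$, exact polynomial-time targeting is available for any mix of household elasticities between $0.547$ and $1$. Earlier results cover only the value $1$. In the first two columns, the entries above $0.5$ are best possible up to rounding.

\section{Conclusion}\label{s4}

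Complementarity between coupons does not require unit-elastic demand. It survives substantial cross-price effects when the goods are gross complements, and explicit inequalities describe how far it extends. With gross substitutes it can fail arbitrarily close to Cobb-Douglas, and exact targeting then becomes NP-hard. We leave open the exact CES boundary for $\Gamma>1$, elasticities of substitution below $1/2$, and economies with more than two goods.

\appendix
\section{Proofs of Results}

\subsection{Proof of Lemma \ref{le1}}

Differentiating \eqref{clear} with respect to $T_r$ gives
\[
R_\alpha'x_r=M_re^{T_r}\omega_r+\sum_gM_ge^{T_g}\nabla\omega_g\cdot d_r^g,\qquad
R_\beta'y_r=-\sum_gM_g\nabla\omega_g\cdot d_r^g .
\]
Divide by $R_\alpha$ and use $M_g\omega_g/R_\alpha=\pi_gc_g$. This yields $Jd_r=\pi_r(1-b_r,\ c_rb_r)^\top$.

Now differentiate the two displayed equations with respect to $T_s$, where $s\ne r$, and then divide by $R_\alpha$. Writing $d_{rs}=\partial d_r/\partial T_s$, we obtain
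\[
Jd_{rs}=\begin{pmatrix}
-A_2x_rx_s+\pi_r\dfrac{\nabla\omega_r\cdot d_s}{\omega_r}+\pi_s\dfrac{\nabla\omega_s\cdot d_r}{\omega_s}+\displaystyle\sum_g\pi_g\frac{\omega_g''[d_r^g,d_s^g]}{\omega_g}\\[3ex]
-B_2y_ry_s-\displaystyle\sum_g\pi_gc_g\frac{\omega_g''[d_r^g,d_s^g]}{\omega_g}
\end{pmatrix}.
\]
The chain rule gives $V_{rs}=\sum_g\lambda_gv_g''[d_r^g,d_s^g]-(\mu,\nu)Jd_{rs}$, and substitution proves the lemma. When $p_\beta$ is fixed, the same computation uses only the first row. \qed

\subsection{Proof of Theorem \ref{th1}(i)}

\emph{Step 1: CES identities.} This step uses only Assumption~\ref{as1}. Normalize $\sum_g\lambda_g=1$, and put $\eps_g=1-\sigma_g\le1/2$ and $z=x-y$. The budget share depends only on $u=z-T_g$:
\[
\omega_g(u)=\frac{\gamma_ge^{\eps_gu}}{\gamma_ge^{\eps_gu}+1-\gamma_g}.
\]
Consequently
\[
b_g=-\ell_g=\eps_g(1-\omega_g),\qquad h_g\equiv\frac{1}{\omega_g}\frac{d^2\omega_g}{du^2}=b_g(2b_g-\eps_g),\qquad \nabla v_g=-(\omega_g,\,1-\omega_g).
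\]
On the supply side, $A=1+\kappa_\alpha$, $B=(1+\kappa_\beta)/L$, $A_2=A^2$ and $B_2=LB^2$. Set
\[
\zeta=A/B=\theta L,\qquad D=A-\bar b-\zeta\hat b .
\]

Given $z$, the two equations in \eqref{clear} determine $x$ and $y$. Equilibrium therefore amounts to $z=\mathcal F(z)$, where
\[
\mathcal F(z)=\frac{\log\bigl(\delta_\alpha^{-1}\sum_gM_ge^{T_g}\omega_g(z-T_g)\bigr)}{1+\kappa_\alpha}-\frac{\log\bigl(\delta_\beta^{-1}\sum_gM_g(1-\omega_g(z-T_g))\bigr)}{1+\kappa_\beta}.
\]
Since $d\omega_g/du=\eps_g\omega_g(1-\omega_g)$, we have
\begin{equation}\label{slope}
\mathcal F'\le\frac1{2(1+\kappa_\alpha)}+\frac1{2(1+\kappa_\beta)}<1 .
\end{equation}
Hence there is exactly one equilibrium. At that equilibrium $D=A(1-\mathcal F')>0$ and $\det J=BD>0$, so it is regular.

Write $z_j=x_j-y_j$. The first part of Lemma~\ref{le1} gives
\begin{equation}\label{first}
Ax_j=\pi_j(1-b_j)+\bar bz_j,\qquad By_j=\pi_jc_jb_j-\hat bz_j,\qquad z_j=\frac{\pi_j\bigl(1-(1+\zeta c_j)b_j\bigr)}{D}.
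\end{equation}
Solving $(\mu,\nu)J=(\Omega,1-\Omega)$ gives
\begin{equation}\label{mult}
\mu=\frac{\Omega A-\zeta\hat b}{AD},\qquad \nu=\frac{\zeta\bigl((1-\Omega)A-\bar b\bigr)}{AD}.
\end{equation}
With $E_g=\lambda_g\omega_gb_g+\pi_g(\mu-\nu c_g)h_g$, the second part of Lemma~\ref{le1} becomes
\begin{equation}\label{ces}
V_{rs}=\mu A^2x_rx_s+\nu LB^2y_ry_s-z_rz_s\sum_gE_g+(E_r-\mu\pi_rb_r)z_s+(E_s-\mu\pi_sb_s)z_r .
\end{equation}

\emph{Step 2: bounds on the coefficients.} From now on assume $\sigma_g\in[\sigma,1]$, \eqref{size}, \eqref{suff} and \eqref{large}. Put
\[
\eps=1-\sigma\le\tfrac12,\qquad q=\frac{\eps}{1-\eps}\le1,\qquad \eta=(\Gamma-1)_+,\qquad \Delta=A-3\eps,\qquad f=\frac{L}{K+L}.
\]
Assumption~\ref{as2} gives $\Omega\ge f$. Condition \eqref{suff} reads
\begin{equation}\label{slack}
\Delta\ge2\Gamma\eps q+3\eta\eps .
\end{equation}
For every group,
\begin{equation}\label{ind}
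0\le b_g\le\eps(1-\omega_g),\qquad |h_g|\le\eps b_g,\qquad b_g-h_g\le\eps(1-b_g).
\end{equation}
The last inequality holds because $\eps_g(1-b_g)-(b_g-h_g)=(\eps_g-b_g)(1-2b_g)\ge0$. By \eqref{size} we have $(1+\zeta)\eps\le1$. Thus $(1+\zeta c_j)b_j\le1-\omega_j<1$, and $z_j>0$ for all $j$.

Let $X=\sum_gM_g\omega_g\le R_\alpha$. Jensen's inequality gives
\[
\sum_gM_g\omega_g(1-\omega_g)\le\frac{XR_\beta}{X+R_\beta}\le\frac{R_\alpha}{1+L}.
\]
Hence $\hat b\le\eps/(1+L)$. Since $K\ge1$ and $L(1-f)=Kf$, it follows that
\begin{equation}\label{agg}
\hat b\le\bar b\le\eps,\qquad L\hat b\le\eps,\qquad \hat b\le\eps(1-f),\qquad \zeta\hat b\le\Gamma\eps f .
\end{equation}
In particular $\Omega A-\zeta\hat b\ge\Omega(A-\Gamma\eps)>0$, so $\mu>0$.

We claim that $\rho=\nu/\mu$ satisfies
\begin{equation}\label{rho}
-\min\{1,\theta\}\le\rho\le\rho^*\equiv\Gamma+\eta/2 .
\end{equation}
For the upper bound, use $\zeta(1-\Omega)\le\Gamma\Omega$ and $\bar b\ge\hat b$ in \eqref{mult}:
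\[
\rho\le\frac{\Gamma\Omega A-\zeta\hat b}{\Omega A-\zeta\hat b}=\Gamma+(\Gamma-1)\frac{\zeta\hat b}{\Omega A-\zeta\hat b}\le\Gamma+\eta\,\frac{\Gamma\eps}{A-\Gamma\eps}\le\rho^* .
\]
The last step uses $A\ge3\Gamma\eps$. For the lower bound, observe that $\rho=\zeta\bigl(D/(\Omega A-\zeta\hat b)-1\bigr)$, which can only fall if $\Omega$ is replaced by $1$. Also $L\bar b\le\eps m_0$, because $\bar b\le\eps$ and $\bar b\le\hat b/(1-\tau_\alpha)$. By \eqref{large},
\[
-\rho\le\frac{\zeta\bar b}{A-\zeta\hat b}\le\frac{\theta\eps m_0}{A-\theta\eps}\le\frac{\theta}{\max\{1,\theta\}}=\min\{1,\theta\}.
\]
This proves \eqref{rho}. As $\theta\le\Gamma$, we also have $|\rho|\le\rho^*$.

\emph{Step 3: reduction to two variables.} Fix $r\neq s$, and for $j\in\{r,s\}$ let $k_j=By_j/z_j$. By \eqref{first},
\[
\frac{Ax_j}{z_j}=A+\zeta k_j,\qquad \frac{\pi_j(1-b_j)}{z_j}=A-\bar b+\zeta k_j,\qquad \frac{\pi_jc_jb_j}{z_j}=k_j+\hat b .
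\]
Since $c_jb_j\le q(1-b_j)$, these identities imply
\begin{equation}\label{range}
0\le k_j+\hat b\le q(A+\zeta k_j).
\end{equation}
Divide \eqref{ces} by $\mu z_rz_s>0$ and discard the two nonnegative terms $\lambda_j\omega_jb_j/(\mu z_j)$. This gives
\begin{align}
\frac{V_{rs}}{\mu z_rz_s}\ge{}&(A+\zeta k_r)(A+\zeta k_s)+\rho Lk_rk_s-\frac1\mu\sum_g\lambda_g\omega_gb_g\notag\\
&-\sum_g\pi_g(1-\rho c_g)h_g-\sum_{j\in\{r,s\}}\frac{\pi_j}{z_j}\bigl(b_j-h_j+\rho c_jh_j\bigr).\label{psi}
\end{align}

We bound the three sums in turn. Recall that $Y=\Omega/\mu=A-\bar b+\rho\hat b$. By \eqref{ind} and Jensen's inequality,
\[
\frac1\mu\sum_g\lambda_g\omega_gb_g\le\frac{\eps\Omega(1-\Omega)}{\mu}\le\eps(1-f)Y .
\]
By \eqref{rho}, $(\rho c_g-1)_+\le c_g(\rho-1)_+\le\frac32\eta c_g$, so $|1-\rho c_g|\le1-\rho c_g+3\eta c_g$. Therefore
\[
\sum_g\pi_g(1-\rho c_g)h_g\le\eps(\bar b-\rho\hat b)+3\eta\eps\hat b\le\eps(A-Y)+3\eta\eps^2(1-f).
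\]
Because $\rho\ge-1$, we have $Y\ge A-2\bar b$. The first two sums thus total at most
\[
\eps A-\eps fA+2\eps\bar b+3\eta\eps^2(1-f).
\]
By \eqref{ind}, term $j$ of the third sum is at most $\eps(A-\bar b+\zeta k_j)+\rho^*\eps(k_j+\hat b)$. Substituting these bounds in \eqref{psi}, the terms in $\bar b$ cancel. We obtain $V_{rs}/(\mu z_rz_s)\ge\Phi(k_r,k_s)$, where
\begin{gather*}
\Phi(k,k')=Z+\zeta(A-\eps)(k+k')-\rho^*\eps(k+k'+2\hat b)+Ckk',\\
Z=A\Delta+\eps fA-3\eta\eps^2(1-f),\qquad C=\zeta^2+\rho L .
\end{gather*}
By \eqref{rho}, $\zeta^2-\zeta\le C\le\zeta^2+\rho^*L$.

\emph{Step 4: $\Phi$ is nonnegative.} Let $\Delta_0=2\rho^*\eps q$. From \eqref{slack} and $q\le1$ we get $\Delta-\Delta_0\ge2\eta\eps$. Using $A\ge1$ and $\eps\le1/2$,
\begin{equation}\label{Z}
Z-A\Delta_0-\Gamma\eps fA\ge\eta\eps\bigl(2A-fA-3\eps(1-f)\bigr)\ge0 .
\end{equation}
Moreover, any $k$ that satisfies \eqref{range} has
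\begin{equation}\label{own}
2\rho^*\eps(k+\hat b)\le\Delta_0(A+\zeta k).
\end{equation}
The function $\Phi$ is symmetric and affine in each argument. The value $k=0$ satisfies \eqref{range}, since $\hat b\le\eps\le qA$. It is therefore enough to consider arguments that either equal $-\hat b$ or are nonnegative and satisfy \eqref{range}. There are three cases.

(1) Suppose $k,k'\ge0$. By \eqref{Z}, \eqref{own} and $\Delta_0\le\Delta$,
\[
\Phi\ge\zeta\bigl(A-\eps-\tfrac12\Delta_0\bigr)(k+k')+Ckk'\ge\tfrac12\zeta A(k+k')-\zeta(1-\zeta)kk' .
\]
Since $q\le1$, \eqref{range} gives $(1-\zeta)k\le A$ and $(1-\zeta)k'\le A$. Hence $\Phi\ge0$.

(2) Suppose $k\ge0$ and $k'=-\hat b$. By \eqref{agg}, $C\hat bk\le\Gamma\eps\zeta k+\rho^*\eps k$ and $\zeta\hat b(A-\eps)\le\Gamma\eps fA$. Then \eqref{Z} and \eqref{own} give
\begin{align*}
\Phi&\ge Z-\Gamma\eps fA+\zeta k(A-\eps-\Gamma\eps)-2\rho^*\eps(k+\hat b)\\
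&\ge\zeta k\bigl(\Delta-\Delta_0+(2-\Gamma)\eps\bigr)\ \ge\ \zeta k(1+\eta)\eps\ \ge\ 0 .
\end{align*}

(3) Suppose $k=k'=-\hat b$. By \eqref{agg} and $C\ge-\zeta$,
\[
\Phi\ge Z-2\Gamma\eps f(A-\eps)-\Gamma\eps^2f .
\]
The right side is affine in $f$, so we check $f=0$ and $f=1$. At $f=0$ it equals $A\Delta-3\eta\eps^2$, which is nonnegative by \eqref{slack}. For $f=1$, put $\Gamma_0=\min\{1,\Gamma\}=\Gamma-\eta$ and $\Delta_1=\Delta-2\eta\eps\ge2\Gamma\eps q$. The right side is then
\[
A\Delta_1+(1-2\Gamma_0)\eps A+\Gamma\eps^2\ge A\Delta_1-\Gamma_0\eps A+\Gamma\eps^2 .
\]
Since $A=\Delta_1+(3+2\eta)\eps$, we have $\Gamma_0\eps A\le\eps\Delta_1+3\Gamma\eps^2$. The expression is therefore at least
\[
(A-\eps)\Delta_1-2\Gamma\eps^2\ge2(1-\eps)\Gamma\eps q-2\Gamma\eps^2=0 .
\]

Thus $V_{rs}\ge0$ throughout the cube, and $V$ is supermodular. \qed

\subsection{Proof of Theorem \ref{th1}(ii)}

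We prove a stronger statement that is also used for Theorem~\ref{th3}. Here a subdivision of a group gives part $j$ a fraction $u_j>0$ of both its income and its weight, where $\sum_ju_j=1$.

\begin{lem}\label{le2}
Suppose that $\sigma>1$, or that \eqref{size} or \eqref{nec} fails. Then there are a constant $c_*>0$ and a four-group CES economy, with rational data, common elasticity $\sigma$ and $\tau_\alpha\le1/2$, such that the following holds. After any subdivision of group 4, Assumption~\ref{as2} is satisfied, and $V_{rs}\le-c_*u_ru_s$ on the whole cube for all distinct parts $r$ and $s$. If $\sigma>1$ or \eqref{size} fails, then also $V_r>0$ on the cube for every part $r$.
\end{lem}

Part (ii) follows by splitting group 4 in two and integrating $V_{rs}$ over $(T_r,T_s)\in[0,t]^2$.

\begin{proof}[Proof of Lemma~\ref{le2}]
Let $\eps=1-\sigma$, which may now be negative. Take $L_0,\Lambda>0$ and $\gamma_1,\gamma_3,\gamma_4\in(0,1)$ with $(1-\gamma_1)L_0<\gamma_1$. For small $\iota>0$, set
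\[
M_1=\frac{L_0}{\gamma_1},\qquad M_2=1-(1-\gamma_1)M_1,\qquad M_3=M_4=\gamma_2=\iota .
\]
Choose $\delta_\alpha=\sum_gM_g\gamma_g$ and $\delta_\beta=\sum_gM_g(1-\gamma_g)$. At $\W=0$ both prices then equal one, and $\omega_g=\gamma_g$. With $\pi_4$ evaluated there, set
\[
\lambda_1=\lambda_2=\iota,\qquad \lambda_4=\Lambda\pi_4,\qquad \lambda_3=1-2\iota-\lambda_4 .
\]

We first work at $\W=0$. By \eqref{first} and \eqref{ces}, the ratio $V_{rs}/(\pi_r\pi_s)$ is the same for all subdivisions and all pairs of distinct parts. As $\iota\to0$, we have $L\to L_0$, $\Omega\to\gamma_3$ and $\pi_1\to1$, while $D$ stays bounded away from zero by \eqref{slope}. The ratio $z_r/\pi_r$ tends to
\[
z_*=\frac{1-(1+\theta L_0)b_4}{A-(1+\theta L_0)b_1},
\]
whose denominator is positive. The ratio $V_{rs}/(\pi_r\pi_s)$ tends to $\mathcal V=\mathcal V_0+2\Lambda\gamma_4b_4z_*$, where
\begin{align*}
\mathcal V_0={}&\mu(1-b_4+b_1z_*)^2+\nu L_0(b_4-b_1z_*)^2-2\mu b_4z_*\\
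&+(\mu-\nu)(2h_4z_*-h_1z_*^2)-\eps\gamma_3(1-\gamma_3)z_*^2 .
\end{align*}
Here $\mu$ and $\nu$ are given by \eqref{mult} with $\bar b=\hat b=b_1$, $\Omega=\gamma_3$ and $\zeta=\theta L_0$. In particular, $\mathcal V_0$ does not depend on $\Lambda$. We now find parameters such that
\begin{equation}\label{goal}
L_0<L^*,\qquad \Gamma'\equiv\frac{\theta L_0(1-\gamma_3)}{\gamma_3}<\Gamma,\qquad \mathcal V<0 .
\end{equation}

(1) Suppose that $\sigma>1$ or that \eqref{size} fails. If $\sigma>1$, then $b_4<0<z_*$ for any $L_0<L^*$. If \eqref{size} fails, then $(1+\theta L^*)\eps>1$, so $z_*<0<b_4$ for $L_0$ just below $L^*$ and $\gamma_4$ near zero. In either case, take $\gamma_1$ and $\gamma_3$ near one and then $\Lambda$ large. This gives \eqref{goal}. At $\W=0$ we also have
\[
V_r=\lambda_r\omega_r-(\mu,\nu)Jd_r=\pi_r\bigl(\Lambda\gamma_4-\mu(1-b_4)-\nu b_4\bigr),
\]
so the limit of $V_r/\pi_r$ is positive for large $\Lambda$.

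(2) Suppose that $\sigma<1$ and that \eqref{nec} fails. Let $L_0$ and $\gamma_3$ tend to zero with $\Gamma'<\Gamma$ held fixed. Then
\[
\frac{\mu}{\gamma_3}\to\frac{A-\Gamma'b_1}{A(A-b_1)},\qquad \frac{\nu}{\gamma_3}\to\frac{\Gamma'}{A},\qquad z_*\to\frac{1-b_4}{A-b_1}.
\]
Next let $\gamma_4\to0$, so that $(b_4,h_4)\to(\eps,\eps^2)$. There are two ways in which \eqref{nec} can fail.

If $A<3\eps+2\Gamma\eps^2/(1-\eps)$, let $\gamma_1\to1$, so that $(b_1,h_1)\to(0,0)$. The iterated limit of $\mathcal V_0/\gamma_3$ is
\[
\frac{(1-\eps)^2}{A^2}\Bigl(A-3\eps-\frac{2\Gamma'\eps^2}{1-\eps}\Bigr),
\]
which is negative for $\Gamma'$ close to $\Gamma$.

If $A<\Gamma\eps$, take $\Gamma'=A/\eps$ and let $\gamma_1\to0$, so that $(b_1,h_1)\to(\eps,\eps^2)$. Then $\mu/\gamma_3\to0$ and $\nu/\gamma_3\to1/\eps$. The iterated limit of $\mathcal V_0/\gamma_3$ is $-2\eps(1-\eps)/(A-\eps)<0$.

In both situations some admissible parameters give $\mathcal V_0<0$, and a small $\Lambda$ then gives \eqref{goal}.

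All these inequalities are strict. We may therefore fix rational parameters and a small rational $\iota$ such that, at $\W=0$, the bounds of Assumption~\ref{as2} hold strictly and $V_{rs}/(u_ru_s)<0$. In case (1) we also have $V_r/u_r>0$.

Finally, let $\tau_\alpha\to0$. The number $\mathcal F(0)$ is formed from averages of $e^{T}\omega_g(-T)$ and $\omega_g(-T)$ over values $T\in[0,t]$. Hence it tends to zero uniformly over subdivisions and over $\W$. By \eqref{slope}, both prices tend to one uniformly. So each part's $\omega_j$, $b_j$, $h_j$, $c_j$ and $\pi_j/u_j$ converge uniformly to their values at $\W=0$, as do those of groups 1--3. By \eqref{first}--\eqref{ces}, the same is true of $L$, $\Omega$, $V_r/u_r$ and $V_{rs}/(u_ru_s)$. A sufficiently small rational $\tau_\alpha$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

(i) Fix $r\ne s$, and put $\tilde d_j=d_j/x_j\in\mathcal D$. Expand the bilinear forms in Lemma~\ref{le1} and divide by $\mu x_rx_s>0$. With $(j,k)$ ranging over $(r,s)$ and $(s,r)$,
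\begin{align}
\frac{V_{rs}}{\mu x_rx_s}={}&A_2+\rho B_2\frac{y_ry_s}{x_rx_s}+\frac1\mu\sum_g\lambda_gv_g''[\tilde d_r,\tilde d_s]-\sum_g\pi_g(1-\rho c_g)\frac{\omega_g''[\tilde d_r,\tilde d_s]}{\omega_g}\notag\\
&-\sum_{(j,k)}\frac{\pi_j}{x_j}\,\frac{\nabla\omega_j\cdot\tilde d_k-(1-\rho c_j)\omega_j''[\ii,\tilde d_k]}{\omega_j}-\sum_{(j,k)}\frac{\lambda_jv_j''[\ii,\tilde d_k]}{\mu x_j}.\label{gen}
\end{align}
We bound each term together with its sign. The second is at least $-|\rho B_2|\chi^2$. Since $\partial_1v_g<0$, the third is at least $-aN_\alpha/\mu=-aY$. The fourth is at least $-H$. The first row of the equation for $d_j$ gives
\[
0<\frac{\pi_j(1-b_j)}{x_j}=A-\bar b-\bar\ell\,\frac{y_j}{x_j},
\]
so the fifth term is at least $-2m(A-\bar b)-2|m\bar\ell|\chi$. The sixth is nonnegative by Assumption~\ref{as4}. Assumption~\ref{as5} now gives $V_{rs}\ge0$.

(ii) With $p_\beta$ fixed, we have $\tilde d_j=\ii$, $\rho=0$ and $\pi_j(1-b_j)/x_j=Y=A-\bar b>0$. At $\W=0$, the numbers $A_2$, $a$, $H$, $m$ and $Y$ are unaffected by subdivision and by the weights.

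Suppose that $\partial_{11}v_g>0$ for some $g$. Split $g$ into parts $r$ and $s$, give every group weight one, and let the income of $r$ tend to zero. Then $x_r\to0$, so the last term of \eqref{gen} tends to $-\infty$ while the others remain bounded.

Suppose instead that Assumption~\ref{as5} fails. Split every group into three parts. Let $r$ and $s$ be two parts of a group that attains $m$. Give weight one to a part, other than $r$ and $s$, of a group that attains $a$, and let all other weights tend to zero. Then \eqref{gen} tends to $A_2-aY-H-2m(A-\bar b)<0$.

In either case $V_{rs}<0$ at $\W=0$ for some subdivision and some positive weights. For small $t$ this inequality holds on the square $(T_r,T_s)\in[0,t]^2$, with all other groups untreated. Integrating over the square shows that $V$ is not supermodular. \qed

\subsection{Proof of Theorem \ref{th3}}

Fix the economy of Lemma~\ref{le2}. It does not depend on the input to the reduction. Let $F(w)$ be welfare when groups 1--3 are untreated and the treated parts of group 4 have total fraction $w$. By \eqref{clear}, this depends on the subdivision only through $w$. By \eqref{slope} and the implicit function theorem, $F$ is smooth on $[0,1]$. Integrating the bound of Lemma~\ref{le2} for two parts of fraction $u$ gives
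\begin{equation}\label{conc}
F(w+u)-2F(w)+F(w-u)\le-c_*t^2u^2\qquad\text{for }u\le w\le1-u .
\end{equation}
In particular, $F$ is concave. Fix integers $\underline\xi\le\min F'$ and $\overline\xi\ge\max F'$. If $\sigma>1$ or \eqref{size} fails, then $F$ is increasing and we take $\underline\xi=0$. Prices are bounded uniformly over subdivisions and assignments, so we may also fix an integer $\xi_0$ that exceeds $\max V-\min V$ for every subdivision.

Subset Sum asks, given positive integers $i_1,\dots,i_n$ with total $I$ and an integer $0<I_0<I$, whether some subset sums to $I_0$. It is NP-complete \citep{Karp1972}. Given an instance, subdivide group 4 with $u_j=i_j/I$. Assign cost $\xi_0$ to each of groups 1--3, and cost $\xi u_j$ to part $j$, where $\xi$ is chosen below. Every solution of \eqref{plan} leaves groups 1--3 untreated and maximizes $F(w)-\xi w$ over the attainable fractions $w$. These are multiples of $1/I$, and the instance is a yes-instance exactly when $w_0=I_0/I$ is attainable.

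Define
\[
\xi_-=I\bigl(F(w_0+1/I)-F(w_0)\bigr),\qquad \xi_+=I\bigl(F(w_0)-F(w_0-1/I)\bigr).
\]
Both lie in $[\underline\xi,\overline\xi]$, and \eqref{conc} gives $\xi_+-\xi_-\ge c_*t^2/I$. Suppose that $w_0$ is attainable and that $w$ is optimal at cost $\xi$. Then $F(w)-F(w_0)\ge\xi(w-w_0)$. By concavity, $w>w_0$ implies $\xi\le\xi_-$, and $w<w_0$ implies $\xi\ge\xi_+$.

Now bisect, starting from $[\underline\xi,\overline\xi]$. Solve \eqref{plan} at the midpoint $\xi$ and compute the treated fraction $w$. Accept if $w=w_0$. Otherwise keep the upper half of the interval if $w>w_0$, and the lower half if $w<w_0$. On a yes-instance the interval always contains $[\xi_-,\xi_+]$, so the procedure accepts within $\log_2I+O(1)$ rounds. On a no-instance it never accepts, and we reject after that many rounds.

Every query has rational data of polynomial length, and the reduction itself never evaluates $F$. When $\underline\xi=0$, all queried costs are positive. \qed

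\subsection{Proof of Corollary \ref{co1}}

Take $\sigma=\sqrt3-1$. Then $\sigma/(1-\sigma)=1+\sqrt3$, which gives \eqref{size}. Also $3(1-\sigma)+2(1-\sigma)^2/\sigma=1$, so the right side of \eqref{suff} is at most $\max\{1,\Gamma\}$. This is at most $1+\kappa_\alpha$, because $K\le1+\kappa_\beta$. Theorem~\ref{th1}(i) applies.

For sharpness, take $K=L^*=1$ and $\kappa_\alpha=\kappa_\beta$, so that $\Gamma=1$. If $1/2\le\sigma<\sqrt3-1$, then $3(1-\sigma)+2(1-\sigma)^2/\sigma>1$, and \eqref{nec} fails for small $\kappa_\alpha$. Theorem~\ref{th1}(ii) supplies a counterexample in this case and also when $\sigma>1$. \qed

\subsection{Proof of Corollary \ref{co2}}

With two goods, the compensated cross-price effect is nonnegative. By the Slutsky equation, a zero uncompensated effect then makes $\beta$ weakly normal, so its demand is nonincreasing in $p_\beta$. Hence
\[
B+\hat\ell=\frac{p_\beta^2}{R_\alpha}\Bigl(S_\beta'-\sum_g\frac{\partial Q_\beta^{(g)}}{\partial p_\beta}\Bigr)>0,
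\]
and $J$ is automatically nonsingular. Since $b_g\equiv0$, we get $y_g=0$, $x_g=\pi_g/A>0$ and $\mu=N_\alpha/A>0$. This is Assumption~\ref{as3}.

Furthermore, $\chi=H=m=0$, $Y=A$ and $a=\max_g(1-\mathcal R_g)$. Assumption~\ref{as4} becomes $\mathcal R_g\le1$. Assumption~\ref{as5} becomes
\[
1-\mathcal R_g\le\frac{R_\alpha''}{R_\alpha'}=1+\frac{p_\alpha(2S_\alpha'+p_\alpha S_\alpha'')}{S_\alpha+p_\alpha S_\alpha'}\qquad\text{for all }g,
\]
which is the stated lower bound. \qed

\subsection{Proofs of Examples \ref{ex1}--\ref{ex4}}

Examples \ref{ex1} and \ref{ex3} follow by substitution. For Example~\ref{ex2}, let $X=\sum_gM_g\omega_g$. The hypothesis gives $(1-\Omega)/\Omega\le R_\beta/X$. Hence $L(1-\Omega)/\Omega\le R_\alpha/X\le1/(1-\tau_\alpha)$.

In Example~\ref{ex4}, $\omega_g=\gamma_g+(1-\gamma_g)n_g$, which does not depend on $p_\beta$. Thus $\ell_g=0$ and $\partial_{11}\omega_g=\partial_1\omega_g=(1-\gamma_g)n_g$. Indirect utility satisfies
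\[
\partial_1v_g=-\frac{\omega_g}{1-n_g},\qquad \partial_{11}v_g=-\frac{n_g}{(1-n_g)^2},\qquad \partial_2v_g=-(1-\gamma_g).
\]
Assumption~\ref{as4} follows. Since $n_g/\omega_g=\underline Q_g/Q_\alpha^{(g)}$, we have $0\le b_g\le\partial_{11}v_g/\partial_1v_g\le1/4$, and so $a\le1/4$.

By Lemma~\ref{le1},
\[
x_g=\frac{\pi_g(1-b_g)}{A-\bar b}>0,\qquad \frac{By_g}{x_g}=(A-\bar b)\frac{c_gb_g}{1-b_g}-\hat b\in\Bigl[-\frac14,\frac A3\Bigr].
\]
Hence $B\chi\le A/3$. Next, $\nu=N_\beta/B>0$, and the hypothesis $\theta LN_\beta\le N_\alpha$ says that $\nu A\le N_\alpha$. Therefore $\mu(A-\bar b)=N_\alpha-\nu\hat b\ge\nu(A-\bar b)$. This gives Assumption~\ref{as3} and $0<\rho\le1$.

Finally, $H=\bar b-\rho\hat b\in[0,\bar b]$, $Y=A-H$ and $m=\max_g\rho c_gb_g/(1-b_g)\le1/3$. Also $|\rho B_2|\chi^2\le L(B\chi)^2\le A^2/18$. Since $A\ge1$, the right side of Assumption~\ref{as5} is at most
\[
\frac A4+\frac34\bar b+\frac23(A-\bar b)+\frac{A^2}{18}\le\Bigl(\frac{11}{12}+\frac1{48}+\frac1{18}\Bigr)A^2<A^2=A_2 .
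\]
Theorem~\ref{th2}(i) applies. \qed

\end{document}
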